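# A Dichotomy for Hierarchical Shortest Path Problems with Semialgebraic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shortest paths in graphs weighted by a fixed lexicographic product of cost monoids. This problem is known to be solvable in polynomial time when the factors are regular. We classify all products whose factors are semialgebraic, regular or not. The classification uses two algebraic invariants of a cost monoid, its free dimension and its masked dimension.

If a factor of infinite masked dimension has priority over a factor of infinite free dimension, then no polynomial algorithm exists under the Exponential Time Hypothesis, and the problem is NP-hard when the factors are semilinear. For all other semialgebraic products, a single algorithm finds an optimal path in polynomial time, given the ability to compare costs of paths. The proof rests on a gap between polynomial and exponential growth for semialgebraic semigroup actions.

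## 1 Introduction

A motion planner for an autonomous vehicle has to respect many rules of unequal importance [4]. Each rule accumulates violations along a path in its own way: travel times are added, while clearance is judged by its worst value. Cost monoids [7] describe such accumulation laws, and a hierarchy of rules corresponds to a lexicographic product of cost monoids, called a multicost. A designer of rules needs to know which multicosts can be optimized efficiently.

Earlier work answers this question for particular algorithms or particular costs. Gurney and Griffin [8] determined when a lexicographic product retains the algebraic laws on which the classical routing algorithms depend. Combinations of sums and bottlenecks were studied by Hansen [9] and later in [5]. The closest result is due to Slutsky, Yershov, Wongpiromsarn, and Frazzoli [15]. They introduced regular cost monoids, gave a polynomial algorithm for their products, and proposed more general cost structures as a direction for further work. For partially ordered rules, recent work approximates the set of all optimal solutions [12]. These results do not locate the boundary between tractable and intractable multicosts.

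We locate this boundary for every fixed multicost with semialgebraic factors. Semialgebraic means that a cost is a tuple of real numbers, and that costs are combined and compared by formulas built from arithmetic operations, inequalities, and case distinctions. We do not assume continuity or commutativity.

Such monoids fall into three types.

- Those of the first type behave like a maximum. Paths in a graph have only polynomially many costs.
- Those of the second type behave like a sum. There may be exponentially many costs, but the optimal paths are always described by a graph of polynomial size.
- Those of the third type can express an arbitrary knapsack constraint as a tie between optimal paths.

Our main result (Theorem 1) says that the problem is hard when a factor of the third type has priority over a factor of the second or third type. Here "hard" means NP-hard for semilinear factors, and not polynomial under the Exponential Time Hypothesis in general. Every other semialgebraic multicost is solved in polynomial time using comparisons of path costs. The classification extends to partially ordered rules (Corollary 1).

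The main difficulty is to exclude intermediate behavior. We prove that a semialgebraic semigroup action either has orbits of size polynomial in the number of generators, or records arbitrarily many independent binary choices (Theorem 2). This statement resembles the Sauer–Shelah lemma [14] and the growth gaps known for finite algebras [3], but its proof is geometric. Our algorithm follows the level-by-level scheme of [15], and adapts the interval memoization that Abío et al. [1] and Minato et al. [11] use for additive costs.

Section 2 fixes the problem and the model of computation. Section 3 introduces the two invariants and states the classification. The growth gap is proved in Section 4. Section 5 uses it to represent all optimal paths of one level, and Section 6 iterates this construction. Section 7 proves hardness and treats rulebooks and Pareto fronts.

## 2 Shortest Path Problem with Semialgebraic Multicosts

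**Definition 1.** *We work with the following cost structures.*

- *A **cost monoid** is a monoid $(S,*,\mathbf 1)$ with a total order in which $\mathbf 1$ is least and $*$ is **isotone**: $a\le b$ implies $a*c\le b*c$ and $c*a\le c*b$.*
- *A **multicost** is a product $S_1\times\dots\times S_n$ of cost monoids, multiplied coordinatewise and ordered lexicographically. Its factors are also called **levels**.*
- *A subset of $\mathbb R^d$ is **semialgebraic** if it is defined by a Boolean combination of polynomial inequalities. It is **semilinear** if the inequalities are linear with rational coefficients. The same terms apply to maps through their graphs.*
- *A cost monoid is **semialgebraic** if its underlying set, order, and operation are semialgebraic with real algebraic coefficients. It is **semilinear** if all three are semilinear.*

The monoids $\mathbf R_+=(\mathbb R^{\ge0},+)$ and $\mathbf R_{\max}=(\mathbb R^{\ge0},\max)$ are semilinear, as is every finite cost monoid. Symbols such as $\infty$ are encoded by additional points.

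Let $\mathcal G=(V,E)$ be a directed graph with a root $v_r$ and a goal $v_g\ne v_r$ reachable from it. An edge $e$ leads from $\mathrm o(e)$ to $\mathrm t(e)$ and has weight $w(e)$. The cost $w(p)$ of a path is the ordered product of its weights, and $w_i(p)$ is the $i$th coordinate of this cost. The empty path costs $\mathbf 1$. We write $\mathcal P(u,v)$ for the set of paths from $u$ to $v$.

*Problem 1 (Generalized Shortest Path Problem, GSPP [15]).* Fix a multicost. Given a graph weighted in it, find a path of least cost in $\mathcal P(v_r,v_g)$.

Weights have real algebraic coordinates, which are rational in the semilinear case. An algorithm is a Turing machine that may also make **path comparisons**: for two paths $p,q$ of $\mathcal G$, it compares $w_i(p)$ with $w_i(q)$ in one step. This convention separates graph search from numerical questions such as comparing sums of square roots. It is unnecessary for semilinear monoids. There each multiplication applies one of finitely many rational affine maps, so products can be computed and compared in polynomial time.

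We use the following facts about semialgebraic sets and maps. Facts F1–F5 are standard; see [6], and [2] for the complexity statement.

- **F1.** Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and likewise for semilinear sets. A satisfiable formula with real algebraic coefficients has a real algebraic solution. A fixed map or relation with such coefficients can be evaluated on real algebraic inputs in polynomial time.
- **F2 (choice).** A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic equivalence relation has a semialgebraic set of representatives. Both constructions preserve semilinearity and real algebraic coefficients.
- **F3.** The finite members of a semialgebraic family have bounded size.
- **F4.** A nonempty set has dimension zero if and only if it is finite, if and only if it is discrete. Maps do not increase dimension, and a finite union has the largest dimension of its terms. If all fibers of a surjection $Z\to Y$ have dimension $d$, then $\dim Z=\dim Y+d$. A nonempty subset of $X$ of dimension $\dim X$ has nonempty interior relative to $X$.
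- **F5.** A map is continuous on each part of some finite semialgebraic partition of its domain. A map on an open box is $C^2$ on a smaller open box. A real function of one variable is constant or strictly monotone on each of finitely many intervals that partition its domain. An infinite set contains an injective semialgebraic image of an open interval.
- **F6 (Ramakrishnan [13]).** Every semialgebraic total order has a semialgebraic order embedding into some lexicographically ordered $\mathbb R^d$.

The Exponential Time Hypothesis (ETH) enters through a standard consequence of the sparsification lemma [10]. Under ETH, there is $\varepsilon_0>0$ such that Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\varepsilon_0\nu})$.

## 3 Masked Cubes and Failure of Regularity

**Definition 2.** *An **$N$-cube** in a cost monoid $S$ consists of pairs $a_i^0,a_i^1\in S$, $1\le i\le N$. Its **corners** are the products*
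$$x_\sigma=a_1^{\sigma_1}*\dots*a_N^{\sigma_N},\qquad \sigma\in\{0,1\}^N.$$

- *The cube is **free** if its $2^N$ corners are distinct.*
- *The cube is **masked** if there are $g,c\in S$ with two properties. First, $x_\sigma*g=c$ for all $\sigma$. Second, for any $\sigma\ne\tau$ there is $y\ge g$ such that exactly one of $x_\sigma*y$ and $x_\tau*y$ equals $c$.*
- *The **free dimension** $\varphi(S)$ and the **masked dimension** $\mu(S)$ are the suprema of those $N\ge1$ for which $S$ has a free or a masked $N$-cube, respectively. An empty supremum is zero.*

The corners of a masked cube all tie under the continuation $g$, but they differ in which worse continuations they can afford. Masked cubes are free, so $\mu(S)\le\varphi(S)$. The three types in the introduction are $\varphi<\infty$, then $\mu<\varphi=\infty$, and finally $\mu=\infty$.

By [15, Lemma 2], a cost monoid is regular if and only if $a*g=a*y=b*g$ always implies $b*y\le a*g$.

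**Lemma 1.** *A cost monoid $S$ is regular if and only if $\mu(S)=0$.*

*Proof.* If $a*g=a*y=b*g<b*y$, then $y>g$, so $a,b$ form a masked 1-cube. Conversely, take two corners of a masked cube. They can be named $a,b$ so that $a*g=b*g=a*y=c\ne b*y$ for some $y\ge g$. Isotonicity gives $b*y>c$. □

*Example 1.* Finite cost monoids have finite free dimension. We have $\varphi(\mathbf R_{\max})=1$, since choosing the largest entry of a cube makes the other choices irrelevant. The pairs $0,2^i$ show that $\varphi(\mathbf R_+)=\infty$, while $\mu(\mathbf R_+)=0$ by Lemma 1.

*Example 2.* Let $\circ$ be an isotone monoid operation on $\mathbb R$ with unit $0$. Order the set $\{(0,0)\}\cup(\mathbb R^{>0}\times\mathbb R)$ lexicographically, and put
$$(d,x)*(d',x')=(d+d',\,x\circ x').$$
Identify all $(1,x)$ with $x\le0$ to one element, and all larger pairs to another element $\infty$. This is a congruence whose classes are intervals, so the quotient $\mathbf B_\circ$ is a cost monoid. It describes a mission of duration $1$ that succeeds if its final score is at most $0$.

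1. For addition, $\mu(\mathbf B_+)=\infty$. Put $d=1/(N+1)$ and take $a_i^0=(d,0)$, $a_i^1=(d,2^i)$, and $g=(d,-2^{N+1})$. Corners with scores $x<x'$ are separated by $y=(d,-x)$.
2. Let $x\diamond x'$ be the argument of larger absolute value, with ties resolved toward the positive one. The monoid $\mathbf B_\diamond$ is not regular: take $a,b,g,y$ with duration $1/2$ and scores $1,3,-4,-2$. Durations give $\varphi(\mathbf B_\diamond)=\infty$. In a masked cube $c\ne\infty$, so all corners have the same duration. They have at most $2N$ scores, whence $2^N\le2N$ and $\mu(\mathbf B_\diamond)\le2$.

We can now state the main result.

**Theorem 1 (Dichotomy).** *Let $S_1\times\dots\times S_n$ be a fixed multicost with semialgebraic factors.*

1. *If there are no $i<j$ with $\mu(S_i)=\varphi(S_j)=\infty$, then GSPP is solvable in polynomial time. One algorithm, which accesses weights only through path comparisons, serves all such multicosts.*
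2. *If there are such $i<j$, then GSPP has no polynomial-time algorithm, even with path comparisons, unless ETH fails.*

*For semilinear factors, GSPP is solvable in ordinary polynomial time in the first case and is NP-hard in the second.*

For instance, $\mathbf B_+\times\mathbf R_+$ is NP-hard, whereas $\mathbf B_\diamond\times\mathbf R_+\times\mathbf B_+\times\mathbf R_{\max}$ is tractable. The degree of the polynomial in part 1 depends on the multicost.

## 4 Growth of Semialgebraic Actions

Throughout this section, a semigroup $T$ acts on the right on a set $Q$ of **states**. Both sets, the product, and the action $(s,\alpha)\mapsto s\cdot\alpha$ are semialgebraic. For $A\subseteq T$, the **orbit** $s\cdot A^*$ consists of all states $s\cdot\alpha_1\cdots\alpha_l$ with $l\ge0$ and $\alpha_i\in A$.

**Definition 3.**

- *The action has **polynomial orbits** if there is $C$ such that $|s\cdot A^*|\le m^C$ whenever $s\in Q$, $m\ge2$, and $|A|\le m$.*
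- *A **free $N$-cube** of the action is a state $s$ with pairs $\alpha_i^0,\alpha_i^1\in T$ such that the $2^N$ states $s\cdot\alpha_1^{\sigma_1}\cdots\alpha_N^{\sigma_N}$ are distinct.*
- *A **sensitive family** of length $N$ is a state $s$ with semialgebraic maps $\gamma_i:J_i\to T$ on open intervals such that*
$$\Phi(t)=s\cdot\gamma_1(t_1)\cdots\gamma_N(t_N)$$
*is locally injective in each variable separately, at every point of $J_1\times\dots\times J_N$.*

**Theorem 2 (Growth Gap).** *For a semialgebraic action, exactly one of the following holds.*

1. *The action has polynomial orbits.*
2. *For every $N$, it has a free $N$-cube and a sensitive family of length $N$.*

The proof follows small perturbations of a state as further elements act on it.

**Definition 4.** *Let $X,Y\subseteq Q$ be semialgebraic.*

- *An element $\alpha\in T$ is **transparent** at $s\in X$ from $X$ to $Y$ if $z\mapsto z\cdot\alpha$ maps some neighborhood of $s$ in $X$ continuously and injectively into $Y$.*
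- *We let $H_{X,Y}(s)$ be the set of states $s\cdot\alpha$ over all such $\alpha$. It is empty if $s\notin X$.*
- *A **chain** of length $N$ consists of semialgebraic sets $X_0,\dots,X_N\subseteq Q$ and states $s_i\in X_i$ such that $s_i$ is a non-isolated point of $H_{X_{i-1},X_i}(s_{i-1})$ for $1\le i\le N$.*

Transparency is a first-order condition. It is also closed under composition. If $\alpha$ is transparent at $s$ from $X$ to $Y$, and $\beta$ is transparent at $s\cdot\alpha$ from $Y$ to $Z$, then $\alpha\beta$ is transparent at $s$ from $X$ to $Z$.

**Lemma 2 (Dimension Drop).** *Let $k\ge1$, let $\dim X,\dim Y\le k$, and let $\alpha\in T$. Then the set*
$$D(X,\alpha,Y)=\{s\cdot\alpha:\ s\in X,\ s\cdot\alpha\in Y,\ \alpha\text{ is not transparent at }s\text{ from }X\text{ to }Y\}$$
*has dimension less than $k$.*

*Proof.* Suppose its dimension is $k$. By F2, choose a witness $s$ for each of its points. The witnesses form a $k$-dimensional subset of $X$ that $\alpha$ maps injectively into $Y$. By F4 and F5, this map is continuous on some $k$-dimensional set $X'$ of witnesses. Since $\dim X\le k$, the set $X'$ has an interior point relative to $X$. At that point $\alpha$ is transparent, contrary to the choice of witnesses. □

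**Lemma 3.** *If for some $N$ there is no chain of length $N$, then the action has polynomial orbits.*

*Proof.* We prove the following statement by downward induction on $k$.

> There are a constant $C_k$ and a semialgebraic family $\mathcal F_k$ of subsets of $Q$ of dimension at most $k$, such that every orbit $s\cdot A^*$ with $|A|\le m$, $m\ge2$, is covered by at most $m^{C_k}$ members of $\mathcal F_k$.

For $k=\dim Q$, take the single set $Q$. For $k=0$, the statement implies the lemma by F3. Assume that it holds for some $k\ge1$.

*The new family.* A **seed** is a singleton, or a set $D(X,\alpha,Y)$ with $X,Y\in\mathcal F_k$ and $\alpha\in T$. Consider two kinds of operations on sets:
$$Z\mapsto Z\cdot\alpha,\qquad Z\mapsto I_{X,Y}(Z)=\bigcup_{z\in Z}\{\text{isolated points of }H_{X,Y}(z)\},$$
again with $X,Y\in\mathcal F_k$ and $\alpha\in T$. Each term of the union is finite, so neither operation increases dimension.

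Let $\mathcal F_{k-1}$ consist of the sets obtained from a seed by at most $2N$ operations. They are defined by finitely many formulas with parameters, so they form a semialgebraic family. By Lemma 2, their dimension is at most $k-1$.

Fix $s$ and $A$, and let $\mathcal C\subseteq\mathcal F_k$ cover $s\cdot A^*$, with $M=|\mathcal C|\le m^{C_k}$. Restrict the construction to the singleton $\{s\}$, to $\alpha\in A$, and to $X,Y\in\mathcal C$. This leaves at most
$$(1+mM^2)(1+m+M^2)^{2N}$$
sets, which is bounded by a fixed power of $m$. It remains to show that they cover the orbit.

*The covering property.* Let $s_0=s$ and $s_j=s_{j-1}\cdot\alpha_j$ for $1\le j\le l$, where $\alpha_j\in A$. Choose $X_j\in\mathcal C$ containing $s_j$. Let $j_0$ be the last index $j$ for which $\alpha_j$ is not transparent at $s_{j-1}$ from $X_{j-1}$ to $X_j$. If there is no such index, put $j_0=0$. In either case $s_{j_0}$ lies in one of the permitted seeds. By composition,
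$$s_j\in H_{X_i,X_j}(s_i)\qquad\text{whenever } j_0\le i<j\le l.$$

Given $j_r$, let $j_{r+1}$ be the first $j>j_r$ for which $s_j$ is not isolated in $H_{X_{j_r},X_j}(s_{j_r})$. Stop if there is none. The indices $j_0,j_1,\dots$ determine a chain, so the process makes fewer than $N$ steps.

Suppose $s_{j_r}\in Z$, and put $j=j_{r+1}$. By minimality of $j$, either $j-1=j_r$ or $s_{j-1}\in I_{X_{j_r},X_{j-1}}(Z)$. Applying $\alpha_j$, we reach a set containing $s_j$ in at most two operations. From the last index of the process, at most one further operation of the form $I_{X,Y}$ reaches $s_l$. Hence $s_l$ lies in a set obtained from a seed by at most $2N$ permitted operations. □

**Lemma 4.** *A chain of length $N$ yields a free $N$-cube and a sensitive family of length $N$.*

*Proof.* Working backward from $U_N=X_N$, we construct open semialgebraic neighborhoods $U_i$ of $s_i$ in $X_i$, and semialgebraic maps $\gamma_i:J_i\to T$, with three properties:

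- (a) every $\gamma_i(t)$ maps $U_{i-1}$ injectively into $U_i$;
- (b) two of these maps have disjoint images;
- (c) for every $z\in U_{i-1}$, the set $z\cdot\gamma_i(J_i)$ is infinite.

Suppose $U_i$ is given. The set $H_{X_{i-1},X_i}(s_{i-1})\cap U_i$ is infinite, so it contains an injective semialgebraic curve $\eta(t)$. By F2, choose $\gamma_i(t)\in T$ and $\rho(t)>0$ semialgebraically with the following properties: $s_{i-1}\cdot\gamma_i(t)=\eta(t)$, and $\gamma_i(t)$ maps the $\rho(t)$-neighborhood of $s_{i-1}$ in $X_{i-1}$ continuously and injectively into $U_i$. By F5, on some open interval $J_i$ we have $\rho(t)\ge\rho>0$.

By F3, choose $K\ge2$ larger than the size of every finite set of the form $z\cdot\gamma_i(J_i)$. Take $K$ distinct parameters in $J_i$. The corresponding maps are continuous at $s_{i-1}$ and take distinct values there. They therefore send a sufficiently small neighborhood $U_{i-1}$, of radius at most $\rho$, to $K$ disjoint sets. This proves (a) and (b). It also proves (c), since each set in (c) has at least $K$ elements.

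Let $\alpha_i^0,\alpha_i^1$ be the two elements in (b). Consider two different sequences of choices, applied to $s_0$. By (b), their states differ after the last position at which the choices differ. By (a), they stay different. We have obtained a free cube.

Next put $z_0=s_0$ and $z_i=z_{i-1}\cdot\gamma_i(t_i)$. Let $\Omega_i$ be the set of $(t_1,\dots,t_i)$ such that, for every $j\le i$, the map $\tau\mapsto z_{j-1}\cdot\gamma_j(\tau)$ is injective near $t_j$. By (c) and F5, every fiber of the projection $\Omega_i\to\Omega_{i-1}$ contains an interval. Hence $\dim\Omega_N=N$, and $\Omega_N$ contains an open box. By (a), the final state $z_N$ is locally injective in each variable on this box. □

*Proof of Theorem 2.* If the lengths of chains are bounded, apply Lemma 3. Otherwise apply Lemma 4. The alternatives exclude each other, since together they would give $2^N\le(2N)^C$ for all $N$. □

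## 5 Optimal Lift

For a regular cost monoid, the optimal paths are the root-to-goal paths of a subgraph [15]. In general, a vertex must be split according to which continuations of a prefix are optimal. We bound the number of copies by applying Theorem 2 to an action of Myhill–Nerode type.

Let $S$ be a cost monoid. For a triple with $x*g\ge c$, put
$$\operatorname{Res}(x,g,c)=\{y\ge g:\ x*y=c\}.$$
Here $x$ stands for the cost of a prefix, $g$ for the optimal cost-to-go, and $c$ for the optimal total cost. Identify two triples if they have the same $g$, the same $c$, and the same set $\operatorname{Res}$. Let $Q$ consist of the resulting classes $[x,g,c]$ and a sink $\bot$.

Let $T$ consist of a zero and the triples $(g,a,g')$ with $a*g'\ge g$. Define
$$(g,a,g')(g',b,g'')=(g,\,a*b,\,g''),\qquad [x,g,c]\cdot(g,a,g')=[x*a,\,g',\,c].$$
All other products in $T$ are zero, and all other values of the action are $\bot$. The action is well defined, because $x*a*g'\ge x*g\ge c$ and
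$$\operatorname{Res}(x*a,g',c)=\{y\ge g':\ a*y\in\operatorname{Res}(x,g,c)\}.$$
We call it the **residual action** of $S$.

For fixed $g$ and $c$, the sets $\operatorname{Res}$ are initial segments of $\{y:y\ge g\}$, so they are nested. We order $Q$ totally by $g$, then by $c$, and then by reverse inclusion of $\operatorname{Res}$, with $\bot$ largest. By F1 and F2, this ordered action is semialgebraic or semilinear whenever $S$ is.

**Lemma 5 (Algebraic Characterization of Polynomial Orbits).** *Let $S$ be a semialgebraic cost monoid.*

1. *The action of $S$ on itself by right multiplication has polynomial orbits if and only if $\varphi(S)<\infty$.*
2. *The residual action has polynomial orbits if and only if $\mu(S)<\infty$.*

*Proof.* By Theorem 2 and the count in its proof, an action fails to have polynomial orbits exactly when it has free cubes of every dimension. Part 1 follows by absorbing the initial state into the first pair.

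For part 2, start with a masked $N$-cube. Put $g_N=g$ and $g_{i-1}=\min(a_i^0,a_i^1)*g_i$, so that $g_0=c$. Starting from $[\mathbf 1,c,c]$, the elements $(g_{i-1},a_i^{\sigma_i},g_i)$ lead to the distinct states $[x_\sigma,g,c]$. Thus the residual action has a free $N$-cube.

Conversely, take a free $(N+3)$-cube of the residual action. At most one of its final states is $\bot$, and we fix the first choice so as to exclude it. We also fix the last choice. All remaining final states then have the same $g$ and $c$. At most one has empty $\operatorname{Res}$, and we fix the second choice so as to exclude it.

Take the middle entries of the $N$ remaining pairs. Absorb the initial cost and the fixed factors into the first and last pairs. This gives an $N$-cube in $S$ whose sets $\operatorname{Res}(x_\sigma,g,c)$ are distinct and nonempty. Each is an initial segment and therefore contains $g$. Hence the cube is masked. □

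A **lift** of a weighted graph is an acyclic graph with a homomorphism to it that preserves the root, the goal, and the weights. It is an **optimal lift** if its root-to-goal paths project exactly onto the optimal paths.

Let $\mathcal H$ be an acyclic $S$-weighted graph in which every vertex lies on a root-to-goal path. Its optimal cost $c$ is found by dynamic programming in topological order. For a vertex $v$ and the cost $x$ of a path from the root to $v$, define
$$L(v,x)=\{q\in\mathcal P(v,v_g):\ x*w(q)\le c\}.$$

Algorithm 1 creates one node at $v$ for each distinct set $L=L(v,x)$. Following the idea of [1, 11], the node stores a most expensive path $hi$ in $L$ and a least expensive path $lo$ in $\mathcal P(v,v_g)\setminus L$. By isotonicity,
$$L(v,x')=L\iff x'*w(hi)\le c<x'*w(lo).\tag{1}$$
If one of the two paths does not exist, its inequality is omitted. Costs are represented by paths, so (1) needs only path comparisons.

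**Algorithm 1:** `OptimalLift`

**Data:** An acyclic graph $\mathcal H$ as above, weighted in a cost monoid.
**Result:** An optimal lift of $\mathcal H$.

```
 1  function Visit(v, x)
 2  |  if some node at v passes test (1) for x then return it;
 3  |  if v = v_g then
 4  |  |  let the empty path be hi if x ≤ c, and lo otherwise;
 5  |  else
 6  |  |  for each edge e leaving v do n_e = Visit(t(e), x * w(e));
 7  |  |  hi = a most expensive existing path of the form (e, n_e.hi);
 8  |  |  lo = a least expensive existing path of the form (e, n_e.lo);
 9  |  create a node at v with hi, lo, and a copy of e leading to each n_e;
10  |  return this node;
11  compute c and set root = Visit(v_r, 1);
12  delete the nodes without hi and return the remaining graph;
```

**Proposition 1.** *Algorithm 1 computes an optimal lift for every cost monoid $S$. If $S$ is semialgebraic and $\mu(S)<\infty$, it runs in polynomial time.*

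*Proof.* For $v\ne v_g$, the set $L(v,x)$ consists of the paths $(e,q)$ with $\mathrm o(e)=v$ and $q\in L(\mathrm t(e),x*w(e))$. Induction in reverse topological order, together with (1), shows that `Visit` returns a node representing $L(v,x)$, with correct $hi$ and $lo$. After line 12, exactly one node over $v_g$ remains. The paths from the root to this node project onto $L(v_r,\mathbf 1)$, the set of optimal paths.

Since $\mathcal H$ is acyclic, no node at $v$ is created during the recursive calls made from $v$. Hence the nodes at $v$ represent distinct sets. The running time is polynomial in the size of $\mathcal H$ and the number of nodes.

Let $v.go$ be the optimal cost-to-go at $v$. Then
$$L(v,x)=\{q\in\mathcal P(v,v_g):\ w(q)\in\operatorname{Res}(x,v.go,c)\}.$$
The state $[x,v.go,c]$ lies in the orbit of $[\mathbf 1,c,c]$ under the elements $(\mathrm o(e).go,\,w(e),\,\mathrm t(e).go)$, one for each edge. By Lemma 5, there are polynomially many nodes at each vertex. □

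## 6 Iterated Algorithm for Tractable Multicosts

Deleting a cycle from a path increases no coordinate of its cost, so some optimal path is simple. Let $\mathcal H_0$ be the lift of $\mathcal G$ that records the number of edges used so far, allows fewer than $|V|$ edges, and stops on reaching the goal. Merge the copies of the goal, and discard vertices that lie on no root-to-goal path. This lift has polynomial size, and its optimal paths are optimal in $\mathcal G$.

Algorithm 2 singles out a level $r$. It handles the higher levels by optimal lifts and records the exact costs of the lower levels.

**Algorithm 2:** Iterated Lifting

**Data:** A graph $\mathcal G$ weighted in $S_1\times\dots\times S_n$, and an index $r$.
**Result:** An optimal path.

```
1  construct H_0;
2  for i = 1, ..., r-1 do H_i = OptimalLift(H_{i-1}) for the weight w_i;
3  store the empty path at the root of H_{r-1};
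4  for each other vertex v of H_{r-1}, in topological order, do
5  |  extend the paths stored at the predecessors of v to v;
6  |  for each value of (w_{r+1}, ..., w_n) among these paths,
   |     store one path with least w_r;
7  return the projection of a lexicographically best path stored at the goal;
```

**Proposition 2.** *Algorithm 2 is correct for every multicost and every $r$. It runs in polynomial time for a fixed multicost with semialgebraic factors such that $\mu(S_i)<\infty$ for $i<r$ and $\varphi(S_j)<\infty$ for $j>r$.*

*Proof.* By Proposition 1, the root-to-goal paths of $\mathcal H_i$ project onto those paths of $\mathcal H_0$ that are optimal for $S_1\times\dots\times S_i$.

Consider a vertex of $\mathcal H_{r-1}$ and a value of $(w_{r+1},\dots,w_n)$ attained by a prefix ending there. By induction and isotonicity of $S_r$, the algorithm stores a prefix with this value and least $w_r$. Therefore line 7 returns an optimal path.

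Under the stated assumptions, each of the fixed number of lifts takes polynomial time by Proposition 1. By Lemma 5, each coordinate $w_j$ with $j>r$ takes polynomially many values. So polynomially many paths are stored. □

Under the hypothesis of Theorem 1(1), let $r$ be the first index with $\mu(S_r)=\infty$, or $r=n$ if there is none. Then Proposition 2 applies. The algorithm need not know $r$: it can interleave the runs for $r=1,\dots,n$ and stop at the first answer. This proves part 1 of Theorem 1.

## 7 Hardness of the Remaining Multicosts

We first show that an ordered action without polynomial orbits can simulate integer addition. Call objects that depend on positive integers $k$ and $W$ **efficiently computable** if each can be computed in time polynomial in $\log(2W)$ for every fixed $k$. In the semilinear case, we require one algorithm whose time is polynomial in $k+\log W$.

**Lemma 6 (Simulating Addition).** *Consider a semialgebraic action with a semialgebraic total order on its states, all with real algebraic coefficients. Suppose it does not have polynomial orbits. Then for all $k,W$ there are efficiently computable $s\in Q$ and $\alpha_i(u)\in T$, indexed by $1\le i\le k$ and integers $|u|\le W$, such that*
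$$\sum u_i<\sum u_i'\ \implies\ s\cdot\alpha_1(u_1)\cdots\alpha_k(u_k)<s\cdot\alpha_1(u_1')\cdots\alpha_k(u_k').$$

*Proof.* **General case.** By F6, take an order embedding $\iota:Q\to\mathbb R^d$. By Theorem 2, take a sensitive family $\Phi$ of length $kd$, and write $\iota\circ\Phi=(f_1,\dots,f_d)$. Shrink the box so that all $f_l$ are $C^2$ and each $\partial f_l/\partial t_i$ vanishes either identically or nowhere.

By local injectivity, each variable $t_i$ has a least $l$ with $\partial f_l/\partial t_i\ne0$. Some $k$ variables have the same $l$. Freeze the others, and absorb their factors into $s$ or into a neighboring factor. Now $f_1,\dots,f_{l-1}$ are constant, so $f_l(t)<f_l(t')$ implies $\Phi(t)<\Phi(t')$.

After an affine change of each variable, the box contains $0$ and $\nabla f_l(0)=(1,\dots,1)$. By Taylor's theorem, there is an integer $\kappa\ge1$ such that the box contains $[-1/\kappa,1/\kappa]^k$, and on this set
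$$\sum t_i+\kappa\|t\|_\infty^2<\sum t_i'-\kappa\|t'\|_\infty^2\ \implies\ \Phi(t)<\Phi(t').\tag{2}$$

Condition (2), together with the requirements that $s\in Q$ and that each $\gamma_i$ is a map into $T$, is first-order in $s$ and in the coefficients defining the $\gamma_i$. By F1, these numbers can be chosen real algebraic.

Put $\delta=1/(3\kappa W^2)$ and $\alpha_i(u)=\gamma_i(\delta u)$. Each error term in (2) is then at most $\delta/3$, while different sums differ by at least $\delta$. This proves the required implication. For fixed $k$ the maps $\gamma_i$ are fixed, so F1 gives efficient computability.

**Semilinear case.** We need a construction uniform in $k$. Partition $Q\times T$ into finitely many relatively open convex rational polyhedra, called cells, on each of which the action is a rational affine map.

Take a sensitive family of length $N$. For $0\le i<j\le N$, let $z_i(t)$ be its state after $i$ factors, and let $\beta_{ij}(t)=\gamma_{i+1}(t_{i+1})\cdots\gamma_j(t_j)$. Shrink the box so that these maps are $C^1$, no partial derivative of $\Phi=z_N$ vanishes, and each pair $(z_i,\beta_{ij})$ stays in one cell.

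Let $k\ge3$. For large $N$, Ramsey's theorem gives indices $i_0<\dots<i_k<N$ such that all pairs among them have the same cell $\Gamma$. Write the action on $\Gamma$ as
$$z\cdot\beta=Mz+M'\beta+b,$$
and let $\Lambda$ be the linear space parallel to $\Gamma$. Let a dot over a symbol denote the derivative in $t_{i_1}$ at a fixed point of the box. Put $\xi=\dot z_{i_2}$ and $\pi=\dot\beta_{i_0i_2}$. Note that $\dot z_{i_0}=0$, and that $\dot\beta_{ij}=0$ for $i\ge i_1$. Differentiating $z_j=z_i\cdot\beta_{ij}$ gives the following.

- The pair $(i_0,i_2)$ gives $(0,\pi)\in\Lambda$ and $M'\pi=\xi$.
- The pairs $(i_1,i_2)$ and $(i_1,i_3)$ give $\dot z_{i_3}=M\dot z_{i_1}=\xi$.
- The pair $(i_2,i_3)$ then gives $(\xi,0)\in\Lambda$ and $M\xi=\xi$.
- The pair $(i_2,N)$ shows that the nonzero vector $\dot z_N$ is a linear image of $\xi$, so $\xi\ne0$.

The conditions $(0,\pi),(\xi,0)\in\Lambda$ and $M\xi=M'\pi=\xi$ are linear over $\mathbb Q$. They therefore have a rational solution with $\xi\ne0$. Since there are finitely many cells, one cell $\Gamma$ occurs for arbitrarily large $k$. Fix this cell and rational $\xi,\pi$ once and for all.

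For every $k$, the linear system
$$(s_{i-1},\beta_i)\in\Gamma,\qquad s_i=Ms_{i-1}+M'\beta_i+b\qquad(1\le i\le k)$$
is feasible, because the Ramsey indices provide a solution. Linear programming finds a rational solution in time polynomial in $k$. Since $\Gamma$ is relatively open, we can then compute a rational $\varepsilon>0$ such that $(s_{i-1}+\tau\xi,\,\beta_i+\tau'\pi)\in\Gamma$ for all $i$ and all $|\tau|,|\tau'|\le\varepsilon$. Consequently, whenever $|\tau|+\sum|t_i|\le\varepsilon$,
$$(s_0+\tau\xi)\cdot(\beta_1+t_1\pi)\cdots(\beta_k+t_k\pi)=s_k+\Big(\tau+\sum t_i\Big)\xi.$$

By F5 and F6, the injective map $\tau\mapsto s_k+\tau\xi$ is strictly monotone, for the order of $Q$, on some interval $[\tau_0-\rho,\tau_0+\rho]\subseteq[-\varepsilon,\varepsilon]$ with $\rho>0$. By F1 and F2, a fixed semilinear function of $(s_k,\varepsilon)$ selects $\tau_0$ and $\rho$. Put
$$s=s_0+\tau_0\xi,\qquad \alpha_i(u)=\beta_i\pm\frac{u\rho}{kW}\,\pi,$$
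with the plus sign if the map is increasing and the minus sign otherwise. □

**Lemma 7.** *Let $S$ be a semialgebraic cost monoid, let $k,W\ge1$, and let $B$ be an integer with $|B|\le W$. Below, $1\le i\le k$ and $u$ ranges over the integers with $|u|\le W$.*

1. *If $\varphi(S)=\infty$, there are efficiently computable $b_i(u)\in S$ such that a smaller sum $\sum u_i$ always gives a strictly smaller product $b_1(u_1)*\dots*b_k(u_k)$.*
2. *If $\mu(S)=\infty$, there are efficiently computable $a_i(u)\in S$ and an element $c$ such that $a_1(u_1)*\dots*a_k(u_k)$ equals $c$ when $\sum u_i\le B$, and exceeds $c$ otherwise.*

*Proof.* For part 1, apply Lemmas 5 and 6 to the action of $S$ on itself, and absorb $s$ into the first factor.

For part 2, apply them to the residual action, with $k+1$ factors and range $3W+2$. For $\mathbf u=(u_1,\dots,u_k)$ put
$$z(\mathbf u)=s\cdot\alpha_1(u_1)\cdots\alpha_k(u_k)\,\alpha_{k+1}(0).$$
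Replacing the last argument by $1$ increases this state, so $z(\mathbf u)\ne\bot$. Since $s$ and the last factor are fixed, $z(\mathbf u)=[x(\mathbf u),g,c]$ with $g$ and $c$ independent of $\mathbf u$. Here $x(\mathbf u)$ is the product of the first entry of a representative of $s$ and the middle entries of the factors.

Let $z^-=z(3B+1,0,\dots,0)$ and $z^+=z(3B+2,0,\dots,0)$. As $z^-<z^+$, some $y\ge g$ belongs to the set $\operatorname{Res}$ of $z^-$ but not to that of $z^+$. A fixed choice function computes $y$ from the two states.

If $\sum u_i\le B$, then $z(3\mathbf u)<z^-$, and hence $x(3\mathbf u)*y=c$. Otherwise $z(3\mathbf u)>z^+$, and hence $x(3\mathbf u)*y>c$. Take $a_i(u)$ to be the middle entry of $\alpha_i(3u)$, and absorb the fixed factors, including $y$, into $a_1$ and $a_k$. □

**Proposition 3.** *Suppose a multicost has semialgebraic factors and $\mu(S_i)=\varphi(S_j)=\infty$ for some $i<j$. Under ETH, its GSPP has no polynomial-time algorithm. If the factors are semilinear, its GSPP is NP-hard.*

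*Proof.* Take a Subset Sum instance with $\nu$ positive integers of total $W$ and a target $0\le B\le W$. Divide the integers into $k$ groups of size at most $\lceil\nu/k\rceil$. Take elements $a_l(u)\in S_i$ and $b_l(u)\in S_j$ from Lemma 7.

Build a graph on vertices $0,\dots,k$, with root $0$ and goal $k$. For each subset of the $l$th group, with sum $u$, add an edge from $l-1$ to $l$. Its weight is $a_l(u)$ in coordinate $i$, is $b_l(-u)$ in coordinate $j$, and is $\mathbf 1$ elsewhere. To avoid parallel edges, subdivide each edge and give its second half the unit weight.

Root-to-goal paths correspond to subsets of the integers. The paths optimal at level $i$ are exactly those with sum at most $B$. Among them, level $j$ strictly prefers a larger sum. Thus an optimal path has sum $B$ if and only if the instance has a solution.

In the semilinear case, the choice $k=\nu$ gives a polynomial reduction.

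In general, fix $k$ and suppose the integers have $O(\nu)$ bits. The graph is built in time $2^{\nu/k}\nu^{O(1)}$. Its paths have at most $2k$ edges, so by F1 each path comparison can be carried out in time $\nu^{O(1)}$. An algorithm with running time of degree $C\ge1$ would therefore solve Subset Sum in time $2^{C\nu/k}\nu^{O(1)}$. The implied constants depend on $k$, but $C$ does not. Choosing $k>C/\varepsilon_0$ contradicts ETH. □

This completes the proof of Theorem 1.

*Remark 1.* For the size of optimal lifts, the gap is unconditional. Let $S$ be semialgebraic with $\mu(S)=\infty$. Use Lemma 7 with $B=0$ and $2N$ stages, offering $u_l\in\{0,2^l\}$ and $u_{N+l}\in\{0,-2^l\}$ for $1\le l\le N$. The graph has $8N$ edges and $2^N$ paths of sum zero. In an optimal lift, no two of these paths can share their middle vertex, since exchanging their halves would produce a positive sum. So every optimal lift has at least $2^N$ vertices, in contrast with Proposition 1.

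We end with partially ordered priorities. A **rulebook** [4] is a preorder on the levels. A path $p$ is at least as good as $q$ if, for every level at which $q$ is cheaper, there is a strictly higher level at which $p$ is cheaper. A path is optimal if no path is strictly better.

**Corollary 1.** *Fix a rulebook of semialgebraic cost monoids. Suppose that two levels have $\mu=\infty$, or that a level with $\mu=\infty$ is strictly above a level with $\varphi=\infty$. Then finding an optimal path is hard in the sense of Proposition 3. Otherwise, an optimal path can be found in polynomial time with path comparisons.*

*Proof.* A lexicographic optimum for any linear extension of the strict priorities is optimal for the rulebook. If neither obstruction is present, at most one level has $\mu=\infty$. If there is such a level, choose an extension in which it is followed only by the levels strictly below it. Otherwise choose any extension. Theorem 1(1) applies.

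The second obstruction is covered by the proof of Proposition 3, since all other coordinates are constant there. For the first, use the same graph. By Lemma 7, one level can express $\sum u_l\le B$ and the other $\sum(-u_l)\le-B$. A path with sum $B$, if it exists, is then strictly better than every path with another sum. □

The last statement extends the contrast between sums and bottlenecks found by Hansen [9] to all semialgebraic cost monoids.

**Corollary 2.** *Fix semialgebraic cost monoids $S_1,\dots,S_n$. If at most one has $\varphi=\infty$, then a path for every Pareto optimal cost vector can be found in polynomial time with path comparisons. Otherwise, for every $k$ there is a graph with $4k$ edges and $2^k$ Pareto optimal cost vectors.*

*Proof.* In the first case, list the exceptional monoid first, if there is one, and run lines 1–6 of Algorithm 2 with $r=1$. Every Pareto optimal vector is stored at the goal, and dominated ones can be discarded. In the second case, offer $u_l\in\{0,2^l\}$ at stage $l$. Apply Lemma 7(1) to $u_l$ in one monoid and to $-u_l$ in another. The $2^k$ resulting cost vectors are pairwise incomparable. □

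## 8 Summary

Regularity of a cost monoid means that its masked dimension is zero. For a fixed hierarchy of semialgebraic rules, what matters for tractability is whether this dimension is finite. Assuming ETH, and counting a path comparison as one step, the only obstruction to polynomial-time planning is a rule of infinite masked dimension placed above a rule of infinite free dimension. For semilinear rules, the same criterion separates polynomial time from NP-hardness.

Three questions remain open here: i) whether the hard cases are NP-hard for all semialgebraic monoids, ii) whether finiteness of the two dimensions can be decided from the defining formulas, and iii) how the best exponent of the running time depends on these dimensions.
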